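\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cE}{\mathcal E}
\newcommand{\Adj}{\mathsf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\lI}{\lambda_{\rm I}}
\newcommand{\lT}{\lambda_{\rm T}}
\newcommand{\lY}{\lambda_{\rm Y}}
\newcommand{\req}[1]{Eq.~(\ref{#1})}

\title{Hardness of Optimal Source Location on Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine how far the piecewise quadratic cavity solution of Yeung and Wong for the source location problem can be continued to higher installation costs $u^2/2$. We work on trees, where the cavity recursion is exact. The leaves are surplus nodes, and all other nodes are identical deficient nodes of fixed connectivity $K\ge3$. Two explicit thresholds $\lT<\lY$ are obtained. For each fixed $u^2<\lT$, polynomially many quadratic pieces suffice. For each fixed $u^2>\lY$, some trees with $N$ nodes need $2^{\Omega(\sqrt N)}$ pieces. For rational $u^2$, the ground state problem is polynomial in the first regime and NP-complete in the second, although only the shape of the tree varies. The thresholds are about $3.47$ and $4.39$ for $K=3$, and their ratio is $1+O(K^{-2})$; the interval between them is left open. The lower bounds concern exact optimization in the worst case. They imply that placing sinks to minimize the total hitting time of a random walk is NP-complete on unweighted trees of maximum degree three.
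\end{abstract}

\section{Introduction}

Optimization problems on sparse networks are often analyzed by the cavity method, which treats the network locally as a tree and summarizes each branch by a message \cite{mezard}. For discrete variables with local interactions, a message is a short list of numbers. The problem on an actual tree is then easy, and hardness is attributed to loops. For continuous variables a message is a function, and the method is only as efficient as the best description of that function.

Here we study this issue in the source location problem of Yeung and Wong \cite{yeung}. Each deficient node of a network either imports its resource at a quadratic transportation cost, or is converted to a source at a fixed installation cost. Building on work on resource allocation \cite{wong}, Yeung and Wong wrote the cavity energy as a minimum of quadratic \emph{composite functions}. Two of these are relevant in the singlet regime and three in the doublet regime, where consumers are isolated or at most paired. Their small closed sets of messages, and hence their solution, rest on this reduction. The model was studied further in \cite{huang}. Larger consumer clusters appear as the installation cost rises, and one may ask how many composite functions are then needed.

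We show that the answer changes from polynomial to stretched exponential at a finite cost, already on trees. Above an explicit threshold, the cavity energy function of a tree can record all the subset sums of any given list of integers. Consequently, unless P${}={}$NP, no parametrization of the messages yields an exact polynomial algorithm there.

Several neighboring problems behave differently. Uncapacitated facility location with linear transportation costs is polynomial on trees \cite{kolen}. The closest result known to us is that of Bhathena, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz \cite{bhathena}. They minimize a convex quadratic function on a tree with a fixed charge for each nonzero variable. Their messages are also minima of quadratics, but have only $O(N)$ pieces for any weights, and the problem is solved in time $O(N^2)$. Some capacitated location problems are NP-hard on trees \cite{tsidulko}, through reductions that write integers into the demands and costs. That route is closed here, since all demands and links are identical and the installation cost is a constant.

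A second related problem is the choice of $k$ sinks that minimize the total hitting time of a random walk \cite{hunt}. Its objective is supermodular \cite{borkar}, and sink placement is NP-hard on general graphs by a reduction from vertex cover \cite{mavroforakis}. Vertex cover is also the origin of the hardness of the singlet regime in \cite{yeung}, but it is easy on trees. For the related objective given by the trace of the inverse grounded Laplacian, an approximation scheme is known on graphs of bounded treewidth \cite{mahalanabis}. We know of no earlier hardness result on trees for source location with quadratic costs or for sink placement.

The obstacle to hardness is that interactions on a tree of bounded degree decay exponentially with distance. Number partitioning, in contrast, is an antiferromagnet with couplings $a_ka_l$ of infinite range \cite{mertens}. We overcome the decay by binding spins into triples whose influences to the left and to the right can be set independently.

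Section~\ref{sec_model} defines the model and states the results. Section~\ref{sec_walk} expresses the energy through walks and treats low installation costs. Section~\ref{sec_chain} builds an Ising chain with adjustable couplings out of an unweighted tree, and Section~\ref{sec_sums} derives the lower bounds from it. We conclude in Section~\ref{sec_conclusion}. The Appendix constructs the basic two-state element at every cost above the threshold.

\section{The Model}
\label{sec_model}

\subsection{Model Formulation}

Fix $K\ge3$ and $\lambda=u^2>0$. Unless stated otherwise, constants may depend on $K$ and $\lambda$ only. In statements about algorithms, $\lambda$ is rational.

A \emph{tree network} has surplus nodes of unlimited capacity at its leaves. Every other node is deficient, with $K$ neighbors and unit demand. The network is specified by the tree $H$ of its deficient nodes, which may be any finite tree of maximum degree at most $K$. We write $N=|H|$, and from now on nodes and degrees refer to $H$.

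A set $S\subseteq H$ is converted to sources at a cost $u^2/2$ each. Every node of the consumer set $C=H\setminus S$ must receive a net inflow of at least $1$, and a current $y_{ij}$ costs $y_{ij}^2/2$. Let $\Adj_C$ be the adjacency matrix of $C$, and let $G_C=(K-\Adj_C)^{-1}$ be its Green function. By Thomson's principle, the least value of $\sum y_{ij}^2$ with inflows $\mathbf b$ is $\mathbf b^{\sf T}G_C\mathbf b$. The entries of $G_C$ are nonnegative, so it is best to meet the demands exactly. Twice the energy is therefore
\begin{equation}
\cE(S)=\lambda|S|+T(H\setminus S),\qquad T(C)=\one^{\sf T}G_C\one .
\label{eq_energy}
\end{equation}
A minimizer $S$ is called a \emph{ground state}.

In the \emph{rooted} problem, one surplus link of a node $o$ is replaced by a cavity link, through which a current $y\ge-1$ is drawn. The demand at $o$ becomes $1+y$, and its diagonal entry becomes $K-1$. We account for the latter by a loop, $\Adj_{oo}=1$. Let $\cE_y(S)$ be \req{eq_energy} with these changes. The cavity energy function of \cite{yeung} is, up to an additive constant,
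\begin{equation}
E(y)=\frac{y^2}{2}+\frac12\min_S\cE_y(S).
\end{equation}
Its \emph{number of composite functions} is the least number of quadratic polynomials whose minimum equals $E(y)$ for all $y\ge-1$.

\subsection{Major Results}

Put $\beta_*=(K-\sqrt{K^2-4})/2$ and $I_*=\beta_*/(1-\beta_*)$, and define
\begin{equation}
\lT=\frac{(1+2I_*+1/K)^2}{K-2\beta_*-1/K},\qquad
\lY=\frac{(1+3I_*)^2}{K-3\beta_*}.
\label{eq_thresholds}
\end{equation}
We call a half-infinite path a \emph{ray}. The letters indicate shapes: $\lT$ is the saving from a source at a node carrying two rays and one leaf, and $\lY$ the saving at a node carrying three rays.

For $K=3$ we have $\lT\approx3.470$ and $\lY\approx4.393$, whereas the doublet regime ends at $\lambda=25/21$. For large $K$, $\lY/\lT=1+O(K^{-2})$.

\begin{theorem}\label{thm_main}
Fix $K\ge3$ and $\lambda>0$.

(a) If $\lambda<\lT$, every rooted tree has at most $O(N^{2K-2})$ composite functions. For rational $\lambda$, a ground state of any tree network can be found in polynomial time.

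(b) If $\lambda>\lY$, there is $c>0$ such that, for every large $N$, some rooted tree with at most $N$ nodes has at least $2^{c\sqrt N}$ composite functions. For rational $\lambda$, it is NP-complete to decide whether the ground state energy of a tree network is at most a given rational number. Under the exponential time hypothesis, this cannot be decided in time $2^{o(\sqrt N)}$.
\end{theorem}

Part (b) follows from a description of what the cavity energy function can contain.

\begin{theorem}\label{thm_sums}
Fix $K\ge3$ and $\lambda>\lY$. Let $a_1,\dots,a_n$ be positive integers with sum $A$. There exist a rooted tree with $O((n+\log A)^2)$ nodes, sets $S_\sigma$ of size $3n$ indexed by $\sigma\in\{\pm1\}^n$, numbers $\kappa>0$ and $0<y_0<1/A$, and a quadratic polynomial $q$, with the following property. For $|\xi|\le A$, every ground state at $y=\xi y_0$ is one of the $S_\sigma$, and for all $\sigma$,
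\begin{equation}
\Bigl|\cE_{\xi y_0}(S_\sigma)-q(\xi)-\kappa\Bigl(\xi+\sum_k a_k\sigma_k\Bigr)^2\Bigr|\le\frac{\kappa}{10}.
\label{eq_sums}
\end{equation}
There is also an unrooted tree for which the same holds with $\xi=0$. For rational $\lambda$, the tree, the sets $S_\sigma$ (given $\sigma$) and a rational $\kappa$ are computable in polynomial time.
\end{theorem}

Thus, apart from a smooth background and a small error, $E(y)$ is the squared distance from $y/y_0$ to the set of signed sums of the $a_k$, scaled by $\kappa/2$.

For a nonempty set $Z$ of nodes in a graph, let $F(Z)$ be the sum over all starting nodes of the expected time for a simple random walk to hit $Z$.

\begin{corollary}\label{cor_sinks}
Given an unweighted tree of maximum degree three, an integer $k$ and a rational number $F^*$, it is NP-complete to decide whether $F(Z)\le F^*$ for some set $Z$ of $k$ nodes.
\end{corollary}

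The energy scale $\kappa$ is very small. The next statement shows that this is unavoidable, unless P${}={}$NP.

\begin{proposition}\label{prop_approx}
For fixed $K\ge3$ and rational $\lambda$, a set $S$ whose energy is within $\delta$ of the minimum can be found on any tree network in time polynomial in $N$ and $1/\delta$.
\end{proposition}

\section{The Walk Expansion}
\label{sec_walk}

\subsection{The Marginal Costs and Their Recursion}

We use the standard walk expansion $G_C=\sum_{k\ge0}\Adj_C^k/K^{k+1}$ \cite{malioutov}. Give a walk of $k$ steps the weight $K^{-k-1}$. Then $T(C)$ is the total weight of the walks in $C$, and the potential $h(v)=(G_C\one)(v)$ is the weight of those starting at $v$. In the rooted problem, each end of a walk that lies at $o$ contributes a further factor $1+y\ge0$.

The \emph{marginal} $m_v(C)$ is the weight of the walks in $C$ that visit $v$. It is the saving from placing a source at $v$, and it increases with $C$. Suppose that $v$ is a source in a ground state with consumer set $C$, and let $C'=C\cup\{v\}$. Neither removing this source nor moving it lowers the energy, so
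\begin{equation}
m_v(C')\ge\lambda,\qquad m_v(C')\ge m_w(C')\quad\text{for all }w\in C'.
\label{eq_local}
\end{equation}

For a tree with a distinguished top node, let $\beta$, $I$ and $m$ be the diagonal Green function, the potential and the marginal at that node. Gaussian elimination expresses them through the values for the subtrees of its children:
\begin{equation}
b=1+\sum_kI_k,\qquad \beta=\frac1{K-\sum_k\beta_k},\qquad I=b\beta,\qquad m=b^2\beta=\frac{I^2}{\beta}.
\label{eq_rec}
\end{equation}
A \emph{branch} is such a tree in which every node has at most $K-1$ children. By induction, a nonempty branch has $1/K\le\beta\le1/(K-1)$. Hence every diagonal entry of a Green function lies in $[1/K,1]$.

If $w'$ is a neighbor of $w$ that is farther from $v$, then
\begin{equation}
G(v,w')=G(v,w)\,\beta_{w'},
\label{eq_step}
\end{equation}
where $\beta_{w'}$ belongs to the branch at $w'$ pointing away from $v$. For $x$ on the path from $v$ to $w$, this gives
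\begin{equation}
G(v,w)\,G(x,x)=G(v,x)\,G(x,w).
\label{eq_product}
\end{equation}

A ray has $\beta=\beta_*<1/(K-1)$, $I=I_*$ and $m=1/(K-2)$. This explains \req{eq_thresholds}. The marginal in a two-way infinite path is
\[
\lI=\frac{(1+2I_*)^2}{K-2\beta_*}=\frac{\sqrt{K^2-4}}{(K-2)^2}.
\]
Since $\beta_*<1/2$, we have
\[
\frac{\lY}{\lI}>\Bigl(1+\frac{\beta_*}{1+\beta_*}\Bigr)^2>1+\frac{2\beta_*^2}{1-\beta_*^2}=\frac K{\sqrt{K^2-4}},
\]
and therefore
\begin{equation}
\lI<\frac K{(K-2)^2}<\lY.
\label{eq_order}
\end{equation}

Finally, cut a link $vw$ and let $\mu_v,\mu_w$ be the marginals at the tops of the two branches. With $t=\sqrt{\beta_v\beta_w}\le1/(K-1)$, \req{eq_rec} gives for the uncut tree
\begin{equation}
m_v=\frac{(\sqrt{\mu_v}+t\sqrt{\mu_w})^2}{1-t^2}.
\label{eq_link}
\end{equation}
In particular, $m_v\ge m_w$ if and only if $\mu_v\ge\mu_w$.

\subsection{The Decay of Long Walks}

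Call a finite or infinite tree \emph{$r$-thin} if every node is within distance $r$ of a node whose row sum in $\Adj$ is less than $K$. The row sums of $(\Adj/K)^{r+1}$ are then at most $1-K^{-r-1}$. Splitting a walk at a visit to $v$, we obtain $\rho<1$, depending only on $K$ and $r$, such that
\begin{equation}
\text{the walks of at least $R$ steps that visit $v$ have total weight }O(\rho^R).
\label{eq_decay}
\end{equation}
This holds in every subset of the tree as well. Hence the row sums and the norms of all Green functions are bounded by a constant $h_{\max}$. Also, marginals and Green functions at $v$ change by $O(\rho^R)$ when the tree is altered at distance more than $R$ from $v$, provided it stays $r$-thin.

On an infinite thin tree, we define the energy of a finite set $S$ as $\lambda|S|$ minus the weight of the walks that meet $S$. Equations (\ref{eq_local})--(\ref{eq_link}) remain valid.

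\begin{lemma}\label{lem_slide}
Let $v$ be a source in a ground state of an unrooted thin tree. If $B$ is the branch at $v$ obtained by cutting a link $vw$, then $\lambda\le\frac K{K-2}\,m(B)$.
\end{lemma}

\begin{proof}
Work in the set $C'$ of \req{eq_local}, with $\mu_w=0$ if $w$ is a source. Then $\mu_w\le\mu_v\le m(B)$. Equation~(\ref{eq_link}) gives $\lambda\le m_v\le\mu_v(1+t)/(1-t)\le\mu_vK/(K-2)$.
\end{proof}

\subsection{The Regime of Low Installation Cost}

We now prove Theorem~\ref{thm_main}(a). Call a set $C$ \emph{stable} if $m_v(C)\le\lambda$ for all $v\in C$. The consumer set of a ground state is stable. In the rooted problem it is stable after $o$ is deleted, since deleting $o$ only removes walks.

As $\lambda<\lT$, there is $k_0$ such that a node carrying two paths of $k_0$ nodes and one leaf has marginal greater than $\lambda$. Take a longest path in a connected stable set. No side branch leaves it at distance $k_0$ or more from both ends. A side branch leaving at distance $j<k_0$ from an end has depth at most $j$. The set therefore consists of a path and some nodes within distance $2k_0$ of its ends. There are $O(N^2)$ such sets, and they can be listed in polynomial time.

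Up to an additive constant, $\cE_y(S)$ is determined by the consumer cluster of $o$. In a ground state, this cluster is empty or consists of $o$ and at most $K-1$ connected stable sets. Keeping the lowest constant for each cluster leaves $O(N^{2K-2})$ composite functions.

For the algorithm, hang $H$ from any node. Let $\Phi(v)$ be the least energy of the subtree at $v$ when its parent is a source, and let $\Phi_0(v)$ be the same with $v$ also a source. Then
\[
\Phi_0(v)=\lambda+\sum_{w\text{ child of }v}\Phi(w),\qquad
\Phi(v)=\min\Bigl\{\Phi_0(v),\ \min_C\Bigl[T(C)+\sum_w\Phi_0(w)\Bigr]\Bigr\}.
\]
In the last expression, $C$ runs over the connected stable sets with top node $v$, and $w$ over the children of nodes of $C$ that lie outside $C$. This recursion takes polynomial time. \qed

\section{The Effective Spin Chain}
\label{sec_chain}

Throughout this section $\lambda>\lY$. At such costs, long paths of consumers can branch without attracting a source, as long as the branch points are far apart. We use these paths as wires.

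\subsection{The Two-state Cores}

\begin{lemma}\label{lem_core}
There is a branch $B$, consisting of a finite tree with at least two pendant rays, with the following property. The tree $X$ obtained by linking the top nodes $z,z'$ of two copies of $B$ has exactly two ground states, $\{z\}$ and $\{z'\}$.
\end{lemma}

The general proof is in the Appendix. For $K=3$ and $\lY<\lambda\le5.85$, one can take for $B$ a single node carrying two rays. Lemma~\ref{lem_slide} and \req{eq_order} then exclude sources on the rays, and $m(B)=\sqrt5<\lambda<m_z(X)\approx5.854$.

Along each ray of $X$ the marginals tend to $\lI<\lY$. We can thus choose a finite symmetric subtree $X_0$, the \emph{core}, outside which all marginals are at most $\lY$. We take it to contain the finite parts of both halves and the first node of every ray.

A finite tree is \emph{$D$-sparse} if it contains disjoint copies of the core such that:
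\begin{itemize}
\item within distance $D$ of each copy, the tree looks like $X$;
\item all nodes outside the copies have degree at most $3$, and the root, if present, is a leaf;
\item the copies, the other nodes of degree $3$, and the root are at mutual distances at least $D$.
\end{itemize}
For $D\ge4$, these trees are $r$-thin with $r$ depending only on $X$. Hence $\rho$ and $h_{\max}$ do not depend on $D$.

\begin{lemma}\label{lem_sparse}
If $D$ is large enough and $|y|\le1/D$, every ground state of a $D$-sparse tree consists of exactly one of $z,z'$ from each core.
\end{lemma}

\begin{proof}
Let $v$ lie outside the cores. The ball of radius $D/3$ around $v$ embeds in one of three infinite trees, and in each of them the marginal at $v$ is at most $\lY$.
\begin{itemize}
\item In $X$, this holds by the choice of $X_0$.
\item In three rays joined at a node, the marginals increase towards the center by \req{eq_link}, because the inner branch of each link contains a ray.
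\item In a ray with a loop at its end, $h\equiv1/(K-2)$. Thus $m_v=h(v)^2/G(v,v)\le K/(K-2)^2$.
\end{itemize}
By \req{eq_decay}, the marginal of $v$ in the whole tree is at most $(1+1/D)^2(\lY+O(\rho^{D/3}))$. For large $D$ this is less than $\lambda$, so $v$ is not a source.

Now fix the sources outside one core. By \req{eq_decay}, the energy as a function of the sources in this core equals the energy in $X$, up to a constant and an error $O(\rho^D)$. The core has finitely many subsets, so Lemma~\ref{lem_core} gives the claim.
\end{proof}

We fix such a $D\ge4$. Each core now acts as a spin: we put $s=+1$ if its source is $z'$, and $s=-1$ if it is $z$.

\subsection{The Tuning of a Tree}

Real parameters have to be written into the shape of the tree. A \emph{track} of length $L$ is a pendant path $x_1,\dots,x_L$ attached to a node $x_0$. A \emph{tooth} at position $k$ is a new leaf attached to $x_k$. To preserve sparseness, the teeth on a track must have positions at least $D$ and be at least $D$ apart. We place them greedily, in the spirit of Shearer's construction of caterpillars with a prescribed limiting eigenvalue \cite{shearer}.

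\begin{lemma}\label{lem_tune}
Consider a tree with $M$ tracks of length $L$, a function $\Psi$ of the teeth placed on them, and a target $\Psi^*$. Suppose that, as long as $\Psi\le\Psi^*$, each track has positive numbers $g_D,\dots,g_L$, depending on the current teeth, such that:

(i) $g_D\le1$, $K^{-2}\le g_{k+1}/g_k\le1/2$, and adding teeth decreases no $g_k$;

(ii) a new tooth at position $k$ raises $\Psi$ by an amount in $[c_1g_k,c_2g_k]$, where $0<c_1\le c_2$;

(iii) initially there are no teeth, and $0\le\Psi^*-\Psi\le Rg_D$ on every track.

\noindent There is $M_0=M_0(K,D,c_1,c_2,R)$ such that, for $0<\eta<1/2$, $M\ge M_0$ and $L\ge D+\log_2(c_2/\eta)$, a greedy placement of $O(\log(1/\eta))$ teeth achieves $0\le\Psi^*-\Psi\le\eta$.
\end{lemma}

\begin{proof}
We may assume $R\ge K^2c_2$. Visit the tracks cyclically. While the residual $\Delta=\Psi^*-\Psi$ exceeds $\eta$, put a tooth at the least $k\ge D$ with $c_2g_k\le\Delta$. Such a $k$ exists because $g_L\le2^{D-L}$.

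We have $g_k\ge\Delta/R$. For $k=D$ this follows from (iii) and (i), and for $k>D$ from $c_2g_{k-1}>\Delta$. The new residual thus lies in $[0,(1-c_1/R)\Delta]$.

Choose $M_0$ so that $(1-c_1/R)^{M_0}<c_2K^{-2D}/R$. At the next visit to the same track, the residual is less than $c_2K^{-2D}g_k$, which is at most $c_2g_j$ for all $j\le k+D$. The next tooth therefore lies beyond position $k+D$, as required.
\end{proof}

We apply the lemma to two functions.

\emph{Marginals.} Let $\Psi=m_z$, where $z$ is not on a track, and let $g_k=G(z,x_k)$. Condition (i) follows from \req{eq_step}. A tooth $x'$ at $x_k$ raises $\Psi$ by the weight of the walks that visit both $z$ and $x'$. Those that go from $z$ to $x_k$ in the old tree and then step to $x'$ have weight $g_k/K$. Conversely, every such walk contains a segment of this kind or its reverse, with arbitrary walks before and after it. Hence (ii) holds with
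\begin{equation}
c_1=1/K,\qquad c_2=2Kh_{\max}^2 .
\label{eq_cm}
\end{equation}

\emph{Transmissions.} Let $t=G(p,v)$, where the tracks are attached to the path from $p$ to $v$. Let $\Psi=t/t^0$, with $t^0$ the value without teeth, and let $g_k=G(x_0,x_k)^2$. Again (i) holds. Eliminating a tooth lowers the diagonal entry at $x_k$ by $1/K$. By the rank-one update formula and \req{eq_product}, $t$ increases by
\[
\frac{G(p,x_k)\,G(x_k,v)}{K-G(x_k,x_k)}=\frac{t\,g_k}{G(x_0,x_0)\,[K-G(x_k,x_k)]}.
\]
The last denominator lies in $[1/2,K]$, and $g_D\ge K^{-2D-2}$. For all targets in an interval $[1,\Psi_{\max}]$, conditions (ii) and (iii) thus hold with
\begin{equation}
c_1=1/K,\qquad c_2=2\Psi_{\max},\qquad R=K^{2D+2}\Psi_{\max}.
\label{eq_ct}
\end{equation}
None of the constants in Eqs.~(\ref{eq_cm}) and (\ref{eq_ct}) depends on $M$.

\subsection{The Couplings between Cores}

Consider the \emph{comb} formed by a two-way infinite path with a ray attached at every $D$th node $w_i$. By \req{eq_product} and translation symmetry, its Green function satisfies
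\begin{equation}
G(w_i,w_j)=G_0\,\omega^{|i-j|},\qquad 0<\omega\le2^{-D}\le1/16 .
\label{eq_comb}
\end{equation}
By \req{eq_decay}, $j$ digits of the constants $G_0$ and $\omega$ can be computed from a piece of the comb of radius $O(j)$.

Given strengths $\tau_1,\dots,\tau_{n'}\in[\omega/2,2]$, define the Ising chain
\begin{equation}
Q(s,Y)=\sum_{i<j}\tau_i\tau_j\,\omega^{j-i}s_is_j+Y\sum_i\tau_i\,\omega^is_i .
\label{eq_Q}
\end{equation}

\begin{proposition}\label{prop_chain}
Let $0<\delta<1/2$. There exist a rooted $D$-sparse tree with $n'$ cores, numbers $\kappa_1>0$ and $0<y_1\le1/D$, and a quadratic polynomial $q_1$, such that
\[
|\cE_{Yy_1}(s)-q_1(Y)-\kappa_1Q(s,Y)|\le\kappa_1\delta
\]
for all $s\in\{\pm1\}^{n'}$ and $|Y|\le1$. The tree has $O(L(n'+L))$ nodes, where $L=O(\log(n'/\delta))$. The same holds for an unrooted tree with $Y=0$.
\end{proposition}

\begin{proof}
Put
\[
\eta=\delta/(C_0n'^2),\qquad L=\lceil C_1\log(1/\eta)\rceil,\qquad \ell=C_2L,\qquad L'=C_3\ell,
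\]
where the integers $C_1,C_2,C_3,C_0$ are chosen large in this order.

\emph{Step 1: the arms.} An arm is a path that starts at a node $p$ and has nothing attached to its first $L$ nodes. It then passes through $M_1$ nodes at spacing $D$, each carrying a track of length $L$, and ends one step later at a node $v$. A further path of $\ell$ nodes, the \emph{lead}, hangs from $v$.

Let $t=G(p,v)$ in the arm with its lead. Apply Lemma~\ref{lem_tune} with \req{eq_ct}, $\Psi_{\max}=4/\omega$ and the target $2\tau_i/\omega$. With a constant $M_1$, we obtain $n'$ arms whose transmissions are
\begin{equation}
t_i=\bar t\,(\tau_i+O(\eta)),\qquad \bar t=2t^0/\omega .
\label{eq_ti}
\end{equation}

\emph{Step 2: the bus.} Take a path with marked nodes $w_{-L},\dots,w_{n'+L}$ at spacing $D$, and extend it by $D$ steps beyond $w_{-L}$ to the root $o$. For $1\le i\le n'$, link $w_i$ to the first node of arm $i$, whose last node is $v_i$. To every other $w_i$ attach a path of $L$ nodes.

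\emph{Step 3: the cores.} Form a finite branch $B^0$ from $B$ by modifying the rays outside the core. Replace one of them by a stem followed by a complete binary tree with $M_2$ ends, subdividing the stem and every edge into $D+1$ links. Attach a track of length $L'$ to each end. Cut the other rays to $L'$ nodes. Here $M_2$ is a constant power of two, large enough for Lemma~\ref{lem_tune} with \req{eq_cm} and $R=2c_2$.

Core $i$ receives two halves, with linked top nodes $z_i$ and $z_i'$. The \emph{near half}, with top $z_i$, is $B^0$ with one tooth at position $D$ of one track. One of its cut rays, attached at a core node $v_i'\ne z_i$, is replaced by the lead of arm $i$. All near halves are identical. The \emph{far half}, with top $z_i'$, is $B^0$ with teeth to be placed in Step 5. The resulting tree is $D$-sparse and has the stated size.

In either spin state, one of $z_i,z_i'$ is a source, so no walk connects the far half to the rest of the tree. If $\Psi_i$ is the marginal at the top of the far half taken alone, then
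\begin{equation}
\cE_y(s)=\text{const}+\sum_i\Psi_i\,\frac{1-s_i}2+T_y(s).
\label{eq_split}
\end{equation}
Here $T_y(s)$ is the transportation term of the tree without the far halves. It does not depend on their teeth.

\emph{Step 4: expansion in the leads.} Eliminate the nodes of each lead. This alters the diagonal entries and demands at $v_i$ and $v_i'$ exactly as a dangling path of $\ell$ nodes at each of them would. It also couples $v_i$ to $v_i'$ with a strength $\epsilon$, the Green function between the ends of an isolated path of $\ell$ nodes. We have $K^{-\ell}\le\epsilon\le2^{-\ell}$. Thus
\[
T_y(s)=\text{const}+\hat{\mathbf b}^{\sf T}(W-\epsilon J)^{-1}\hat{\mathbf b},
\]
where $\hat{\mathbf b}$ is the altered demand and $J$ is the adjacency matrix of the pairs $v_iv_i'$. The matrix $W$ has one block for the bus with its arms, and one for the consumers of each near half.

In the rest of the proof, $G=W^{-1}$ and $h=G\hat{\mathbf b}$. These are the Green functions and potentials of the separate blocks with dangling leads. Since $\|G\|\le h_{\max}$ and $\|Jh\|^2=O(n')$, the Neumann series gives
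\begin{align}
T_y(s)={}&\text{const}+\hat{\mathbf b}^{\sf T}h+2\epsilon\sum_ih(v_i)h(v_i')
+\epsilon^2\sum_{i,j}h(v_i')\,G(v_i,v_j)\,h(v_j')\nonumber\\
&+\epsilon^2\sum_ih(v_i)^2G(v_i',v_i')+O(n'\epsilon^3).
\label{eq_neumann}
\end{align}
On the bus side, $h(v_i)=h^0(v_i)+yG(o,v_i)$ does not depend on the spins. On the core side, $h(v_i')=\bar h+\chi s_i$, with $\bar h$ and $\chi$ independent of $i$. The direct walk from $v_i'$ to $z_i$ shows that $\chi$ is bounded below by a positive constant.

Setting $y=0$ in the last sum of \req{eq_neumann} causes an error $O(n'\epsilon^2|y|)$. Collecting terms, we find
\begin{align}
T_y(s)={}&q_0(y)+\sum_if_is_i+2\epsilon\chi y\sum_iG(o,v_i)s_i
+2\epsilon^2\chi^2\sum_{i<j}G(v_i,v_j)s_is_j\nonumber\\
&+O(n'\epsilon^3+n'\epsilon^2|y|),
\label{eq_ising}
\end{align}
where $q_0$ is quadratic and the $f_i$ do not depend on $y$ or $s$. Up to $O(\epsilon)$, $2f_i$ is the marginal of $z_i$ in the near half with its dangling lead.

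\emph{Step 5: cancelling the fields.} By symmetry, $g_D=G_{B^0}(z,x_D)$ is the same on all tracks of $B^0$, and it is bounded below by a positive constant. The near half differs from $B^0$ by one tooth, and by one path having length $\ell$ instead of $L'$. Therefore
\[
c_1g_D-O(\rho^\ell+\epsilon)\le2f_i-m(B^0)\le c_2g_D+O(\rho^\ell+\epsilon).
\]
For large $C_2$, this difference lies in $[0,2c_2g_D]$. For large $C_3$, Lemma~\ref{lem_tune} then places teeth on the far half so that $|\Psi_i-2f_i|\le\epsilon^3$. The term $-\Psi_is_i/2$ in \req{eq_split} cancels $f_is_i$ within the error of \req{eq_ising}.

\emph{Step 6: the couplings.} Let $\gamma=G(o,w_0)/G(w_0,w_0)$. Equations (\ref{eq_step}) and (\ref{eq_product}) give, for $i\ne j$,
\[
G(v_i,v_j)=t_it_j\,G(w_i,w_j),\qquad G(o,v_i)=\gamma\,t_i\,G(w_0,w_i).
\]
The bus agrees with the comb within distance $L$ of $w_0,\dots,w_{n'}$. So \req{eq_comb} holds for these nodes with an error $O(\rho^L)$, which is $O(\eta)$ for large $C_1$. Put
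\[
y_1=\epsilon\chi\bar t/\gamma,\qquad \kappa_1=2G_0(\epsilon\chi\bar t)^2 .
\]
By \req{eq_ti}, at $y=Yy_1$ the two remaining sums in \req{eq_ising} add up to
\[
\kappa_1\bigl[Q(s,Y)+O(n'^2\eta)\bigr].
\]
Counting only direct walks gives $\bar t,\gamma\ge e^{-O(L)}$, with a constant independent of $C_2$. Since $\epsilon\le2^{-C_2L}$, a large $C_2$ makes $y_1\le1/D$ and makes the error in \req{eq_ising} at most $\kappa_1n'\eta$. A large $C_0$ brings the total error below $\kappa_1\delta$.

For the unrooted tree, omit the loop at $o$ and set $y=0$ throughout.
\end{proof}

The construction needs the $\tau_i$ only to within $\eta$. Each greedy step, and each $f_i$, requires the solution of rational linear systems of polynomial size. The tree is therefore computable in time polynomial in $n'$ and $\log(1/\delta)$.

\section{The Subset Sums in the Cavity Energy}
\label{sec_sums}

\subsection{The Locked Triples}

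We now prove Theorem~\ref{thm_sums}. The inverse of the infinite matrix $\omega^{|i-j|}$ is tridiagonal, with columns proportional to $(-\omega,1+\omega^2,-\omega)$. Three alternating spins with these strengths therefore exert no field on any other spin. We use such triples, slightly detuned.

Let $n'=3n$ and $i_k=3k-1$. Give the sites $i_k-1$, $i_k$, $i_k+1$ the strengths
\[
\omega(1+\zeta_k),\qquad 1+\omega^2,\qquad \omega(1+\zeta_k'),
\]
and call their spins $s_k^-,s_k^0,s_k^+$. Seen from the left and from the right, the triple has the moments
\begin{align*}
P_k&=(1+\zeta_k)s_k^-+(1+\omega^2)s_k^0+\omega^2(1+\zeta_k')s_k^+,\\
P_k'&=\omega^2(1+\zeta_k)s_k^-+(1+\omega^2)s_k^0+(1+\zeta_k')s_k^+ .
\end{align*}
If $U_k$ is the interaction within triple $k$, then \req{eq_Q} becomes
\begin{equation}
Q=\sum_kU_k+\sum_{k<l}\omega^{i_l-i_k}P_k'P_l+Y\sum_k\omega^{i_k}P_k .
\label{eq_triples}
\end{equation}
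A triple is \emph{locked} if its spins are $(\sigma_k,-\sigma_k,\sigma_k)$ with $\sigma_k=\pm1$.

First let $\zeta_k=\zeta_k'=Y=0$. Then
\[
U_k=\omega^2(1+\omega^2)\,s_k^0(s_k^-+s_k^+)+\omega^4s_k^-s_k^+ .
\]
Both locked states have the same $U_k$ and zero moments. Every other state has $U_k$ higher by at least $2\omega^2$, and moments of size at most $2(1+\omega^2)$. With $j$ unlocked triples, the second sum in \req{eq_triples} has size at most
\[
4j(1+\omega^2)^2\frac{\omega^3}{1-\omega^3}\le j\omega^2 .
\]
The fully locked configurations thus have equal energy, at least $\omega^2$ below all others.

Next put $\nu=\omega^{3n}/(C_4nA)$ and $Y=\nu\xi$, and define the detunings by
\[
\zeta_k+\omega^2\zeta_k'=\nu a_k\,\omega^{-i_k},\qquad
\omega^2\zeta_k+\zeta_k'=\nu a_k\,\omega^{i_k}.
\]
Then $|\zeta_k|,|\zeta_k'|\le2/(C_4n)$, and $|Y|\le1/C_4$ for $|\xi|\le A$. The couplings in \req{eq_Q} sum to $O(n)$, so $Q$ changes by $O(1/C_4)$ in every configuration. For a large constant $C_4$, the strengths stay in $[\omega/2,2]$, and every fully locked configuration stays at least $\omega^2/3$ below every configuration that is not.

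In a locked state, $P_k=\nu a_k\omega^{-i_k}\sigma_k$ and $P_k'=\nu a_k\omega^{i_k}\sigma_k$, while $U_k$ does not depend on $\sigma_k$. All powers of $\omega$ in \req{eq_triples} cancel, and
\begin{align*}
Q&=\text{const}+\nu^2\sum_{k<l}a_ka_l\sigma_k\sigma_l+\nu^2\xi\sum_ka_k\sigma_k\\
&=\text{const}'-\frac{\nu^2}2\xi^2+\frac{\nu^2}2\Bigl(\xi+\sum_ka_k\sigma_k\Bigr)^2 .
\end{align*}

Apply Proposition~\ref{prop_chain} with $\delta=\nu^2/40$, so that $L=O(n+\log A)$. By Lemma~\ref{lem_sparse} and $2\delta<\omega^2/3$, every ground state is fully locked. Let $S_\sigma$ be the source sets of the fully locked configurations. With $y_0=\nu y_1$ and $\kappa=\kappa_1\nu^2/2$, \req{eq_sums} holds with the error $\kappa/20$. It still holds with $\kappa/10$ when $\kappa$ is replaced by a rational approximation of relative error at most $1/(200A^2)$, which is computable in polynomial time. \qed

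\subsection{The Lower Bounds}

We deduce Theorem~\ref{thm_main}(b). Take $a_k=2^k$, so that $N=O(n^2)$ and the $2^n$ signed sums are distinct integers. By \req{eq_sums}, $S_\sigma$ is the unique ground state at $\xi=-\sum_ka_k\sigma_k$, and hence on an interval around that point. So $E(y)$ coincides on intervals with $2^n$ different quadratics. Each of them must occur in any representation of $E(y)$ as a finite minimum of quadratics.

The decision problem is in NP, since $\cE(S)$ is obtained from a rational linear system. For hardness we use \textsc{Partition}, which asks whether $\sum_ka_k\sigma_k=0$ for some $\sigma$ and is NP-complete \cite{garey}. Build the unrooted tree of Theorem~\ref{thm_sums} and compute
\[
\cE^*=\cE(S_{(1,\dots,1)})-\kappa A^2+\kappa/2 .
\]
This number is within $\kappa/10$ of $q(0)+\kappa/2$. The minimum of $\cE$ is at most $q(0)+\kappa/10$ if a partition exists, and at least $q(0)+9\kappa/10$ otherwise. Comparing it with $\cE^*$ decides the instance.

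By the sparsification lemma \cite{ipz}, the exponential time hypothesis excludes algorithms for 3-SAT with running time $2^{o(n)}$, where $n$ counts variables and clauses together. The standard reduction through \textsc{Subset Sum} \cite{cormen} gives a \textsc{Partition} instance with $O(n)$ integers of $O(n)$ digits. The tree then has $N=O(n^2)$ nodes, which excludes time $2^{o(\sqrt N)}$. \qed

\subsection{The Optimal Sinks of a Random Walk}

We prove Corollary~\ref{cor_sinks}. Membership in NP again follows from a linear system. Take $K=3$, $\lambda=9/2>\lY$, and the unrooted network of the reduction above. Attach two new leaves to each of its $N+2$ surplus nodes. The result is a tree of maximum degree three.

If $Z$ consists of all surplus nodes and a set $S\subseteq H$, the hitting time from a consumer $v$ is $3h(v)$. Hence
\begin{equation}
F(Z)=3T(H\setminus S)+2(N+2).
\label{eq_hit}
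\end{equation}
We claim that some minimizer of $F(Z)+3\lambda|Z|$ over nonempty sets has this form. Let $p$ be a surplus node.
\begin{itemize}
\item If $Z$ contains neither $p$ nor its leaves, the hitting time from $p$ is at least $5$. Adding $p$ saves this amount at three nodes, and $15>3\lambda$.
\item If $Z$ contains a leaf of $p$ but not $p$, exchanging the two does not increase $F$.
\item If $Z$ contains $p$ and one of its leaves, removing the leaf increases $F$ by only $1$.
\end{itemize}
This proves the claim. By \req{eq_hit}, the set $S$ of such a minimizer is a ground state, so the minimizer has $k=N+2+3n$ elements. It also minimizes $F$ among the sets of that size, and
\[
\min_{|Z|=k}F(Z)=3\Bigl(\min_S\cE(S)-3n\lambda\Bigr)+2(N+2).
\]
The reduction from \textsc{Partition} therefore carries over. \qed

\subsection{The Role of Precision}

We prove Proposition~\ref{prop_approx} by rounding messages, as was done for a different objective in \cite{mahalanabis}. Hang $H$ from a leaf. For a given $S$, apply \req{eq_rec} at the consumers, with $I=\beta=0$ at the sources. Classifying walks by their highest node gives $T(C)=\sum_{v\in C}b_v^2\beta_v$. Since $\beta\le1/(K-1)$, we have $b_v\le N$.

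Round $I$ and $\beta$ down to multiples of $\eta$ after each step. The error in $\beta$ is at most $\eta$ plus half the largest error among the children, and so at most $2\eta$. The error in $I$ exceeds the largest one among the children by at most $3N\eta$, and so is at most $3N^2\eta$. The error in $T$ is therefore $O(N^4\eta)$ for every $S$.

There are $O(N/\eta^2)$ rounded pairs $(I,\beta)$, so dynamic programming minimizes the rounded energy exactly in time polynomial in $N/\eta$. It remains to take $\eta$ to be a small multiple of $\delta/N^4$. \qed

\section{Conclusion}
\label{sec_conclusion}

We have located, up to the interval $[\lT,\lY]$, the installation cost at which the piecewise quadratic solution of the source location problem stops being efficient on trees. Below $\lT$, stable clusters are paths with bounded decorations at their ends, and polynomially many composite functions suffice. Above $\lY$, consumers can form branching wires. The cavity energy function can then hold $2^{\Omega(\sqrt N)}$ pieces, and exact optimization is NP-hard without any loops or weights.

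The lower bounds use specially constructed trees with surplus nodes, and very small energy differences. They do not assert that typical instances are hard. We have not determined the behavior for $\lT\le\lambda\le\lY$, nor whether $\sqrt N$ is the right exponent for the number of composite functions.

\appendix
\section{The Two-state Core at General Cost}

We prove Lemma~\ref{lem_core} for all $K\ge3$ and $\lambda>\lY$. The tree $X$ will be a chain of identical decorations, whose length is chosen so that a single source sits at either of its two central nodes.

\subsection{The Decorated Chains}

A \emph{decoration} $\Gamma$ is a branch whose top node has at most $K-2$ children. A \emph{chain} is formed by linking the top nodes of copies of $\Gamma$ along a path, the \emph{spine}. Let $b$ and $\alpha=1/\beta=2\cosh\theta$ be the values of \req{eq_rec} at the top of $\Gamma$.

Consider a run of $j-1$ consecutive spine consumers, with no sources off the spine. Their potentials satisfy $\alpha h_i-h_{i-1}-h_{i+1}=b$ and $h_0=h_j=0$, so
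\[
h_i=\frac b{\alpha-2}\Bigl[1-\frac{\cosh((i-j/2)\theta)}{\cosh(j\theta/2)}\Bigr].
\]
The walks that meet the run have the total weight
\begin{equation}
b\sum_ih_i=\frac{b^2j}{\alpha-2}-\Lambda\tanh\frac{j\theta}2,\qquad
\Lambda=\Lambda(\Gamma)=\frac{b^2\sqrt{\alpha^2-4}}{(\alpha-2)^2}.
\label{eq_run}
\end{equation}
It follows that $\Lambda$ is the marginal of a spine node in the two-way infinite chain. Let $\mu(\Gamma)$ be the marginal of a spine node in the chain of two copies.

Put $c_*=K/[(K-1)(K-2)]$. The bound $\alpha\ge K-1+1/(K-1)$ gives $\sqrt{\alpha^2-4}\ge K(K-2)/(K-1)$ and $\beta<1/(K-1)$. With Eqs.~(\ref{eq_link}) and (\ref{eq_run}), we obtain
\begin{equation}
\mu(\Gamma)<c_*b^2,\qquad \Lambda(\Gamma)\ge c_*\tilde b^2,\qquad
\tilde b=\frac{(K-2)b}{\alpha-2}=\frac{\sum_j[1+(K-2)I_j]}{\sum_j(1-\beta_j)} .
\label{eq_bounds}
\end{equation}
The sums run over the $K-2$ slots for children, with $I=\beta=0$ for an empty slot.

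\subsection{The Choice of Decoration}

Let $B_0$ be empty, let $B_1$ be a ray, and for $r\ge1$ let $B_{r+1}$ be a node carrying $K-1$ copies of $B_r$. These branches are nested. Write $I_{(r)}$ and $\beta_{(r)}$ for their values. By induction $\beta_{(r)}<1/(K-1)$, and \req{eq_rec} gives
\begin{equation}
I_{(r)}\le\beta_{(r)}\bigl[1+(K-1)I_{(r)}\bigr],\qquad
I_{(r+1)}\le I_{(r)}+\frac1{K-1}\quad(r\ge1).
\label{eq_Br}
\end{equation}
The first inequality also holds for $r=0$. It is equivalent to
\[
1+(K-2)I_{(r)}\ge(1-\beta_{(r)})\bigl[1+(K-1)I_{(r)}\bigr].
\]
Hence, if every slot of a decoration holds some $B_s$ with $s\ge r$, then
\begin{equation}
\tilde b\ge1+(K-1)I_{(r)} .
\label{eq_btilde}
\end{equation}
Moreover $\beta_{(r)}\to1/(K-1)$. This forces $I_{(r)}\to\infty$, since a finite limit would satisfy $I=I+1/(K-1)$.

Generate a sequence of decorations by starting with empty slots and repeatedly replacing a smallest $B_r$ by $B_{r+1}$. The first decoration has $\Lambda=\lI<\lambda$, and $\Lambda\to\infty$ by Eqs.~(\ref{eq_bounds}) and (\ref{eq_btilde}). Let $\Gamma$ be the first one with $\Lambda(\Gamma)>\lambda$. It arises from its predecessor $\Gamma^-$ by replacing some $B_r$ by $B_{r+1}$, and $\Lambda(\Gamma^-)\le\lambda$.

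A finite chain of $\Gamma$ is thin. It has ground states, because only finitely many of its nodes have marginal at least $\lambda$. We claim that
\begin{equation}
\text{its ground states have no sources off the spine, and }\mu(\Gamma)<\lambda .
\label{eq_claim}
\end{equation}

Suppose $r=0$. All nodes off the spine lie on rays, so Lemma~\ref{lem_slide} and \req{eq_order} exclude them. If $\Gamma$ has one ray, two linked copies form an infinite path, and $\mu(\Gamma)=\lI<\lambda$. Otherwise two linked copies form a proper subtree of the infinite chain of $\Gamma^-$, whose spine supplies the two extra rays. Then $\mu(\Gamma)<\Lambda(\Gamma^-)\le\lambda$.

Suppose $r\ge1$. The branch below any node off the spine is contained in $B_{r+1}$. By Lemma~\ref{lem_slide}, a source there would imply
\[
\lambda\le\frac K{K-2}\,m(B_{r+1})<c_*\bigl[1+(K-1)I_{(r)}\bigr]^2\le c_*\tilde b(\Gamma^-)^2\le\Lambda(\Gamma^-)\le\lambda,
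\]
which is impossible. Also, every slot of $\Gamma^-$ has $\beta_j\ge1/K$. With \req{eq_Br} this gives
\[
\tilde b(\Gamma^-)\ge\frac K{K-1}\,b(\Gamma^-)\ge b(\Gamma^-)+\frac1{K-1}\ge b(\Gamma).
\]
Equation~(\ref{eq_bounds}) now yields $\mu(\Gamma)<\Lambda(\Gamma^-)\le\lambda$. This proves (\ref{eq_claim}).

\subsection{The Choice of Length}

On a spine with nodes $1,\dots,2k$, the sources cut the interval $[0,2k+1]$ into gaps. By \req{eq_run}, the energy is a constant plus the sum over the gap lengths $j$ of
\[
c(j)=\lambda-\Lambda\tanh(j\theta/2).
\]
This function is strictly convex and tends to $\lambda-\Lambda<0$. So $c(j)/j$ attains its minimum at some integer $p\ge1$. The gaps have a fixed total length, and we may replace $c(j)$ by
\[
e(j)=c(j)-jc(p)/p\ge0,\qquad e(p)=0 .
\]

The inequality $\mu(\Gamma)<\lambda$ reads $e(3)<e(1)+e(2)$. Together with $2e(2)<e(1)+e(3)$, it gives $e(2)<2e(1)$. Thus $e(1)>0$ and $p\ge2$. Let $p'\in\{p-1,p+1\}$ have the smaller value of $e$. If $p=2$, then $e(3)<e(1)$ and $p'=3$. Hence $k=\min(p,p')\ge2$.

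Take for $X$ the chain with $2k$ spine nodes. The gaps $p,p'$, in either order, cost $e(p')$. We check that every other division costs more.

If $e(p')=0$, a division of zero cost uses only the lengths $k$ and $k+1$. Since $3k>2k+1$, it uses each exactly once.

If $e(p')>0$, every gap other than $p$ costs at least $e(p')$, and strictly more unless its length is $p\pm1$. A division of cost at most $e(p')$ therefore has at most one such gap. It has exactly one, congruent to $p'$ modulo $p$, because the total length is $p+p'$. For $p\ge3$ this gap must be $p'$. For $p=2$ the same follows from $e(1)>e(3)$.

The ground states thus consist of a single source, at spine node $k$ or $k+1$. Each half of $X$ has $k\ge2$ decorations, and each decoration contains a ray. This proves Lemma~\ref{lem_core}. \qed

\begin{thebibliography}{99}

\bibitem{mezard} M. M\'ezard and A. Montanari, \emph{Information, Physics, and Computation} (Oxford University Press, 2009).

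\bibitem{yeung} C. H. Yeung and K. Y. M. Wong, \emph{Optimal location of sources in transportation networks}, arXiv:1001.4060 (2010).

\bibitem{wong} K. Y. M. Wong and D. Saad, Phys. Rev. E \textbf{76}, 011115 (2007).

\bibitem{huang} H. Huang, J. Raymond and K. Y. M. Wong, \emph{The network source location problem: ground state energy, entropy and effects of freezing}, arXiv:1209.4134 (2012).

\bibitem{kolen} A. Kolen, Eur. J. Oper. Res. \textbf{12}, 266 (1983).

\bibitem{bhathena} A. Bhathena, S. Fattahi, A. G\'omez and S. K\"u\c{c}\"ukyavuz, \emph{A parametric approach for solving convex quadratic optimization with indicators over trees}, arXiv:2404.08178 (2024).

\bibitem{tsidulko} O. Tsidulko, \emph{Facility location problem with soft uniform capacities on paths and trees}, arXiv:2612.03327 (2026).

\bibitem{hunt} F. Y. Hunt, \emph{Finding optimal sinks for random walkers in a network}, arXiv:1704.02365 (2017).

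\bibitem{borkar} V. S. Borkar, J. Nair and N. Sanketh, \emph{Manufacturing consent}, in Proc. 48th Annual Allerton Conference, 1550 (2010).

\bibitem{mavroforakis} C. Mavroforakis, M. Mathioudakis and A. Gionis, \emph{Absorbing random-walk centrality: theory and algorithms}, arXiv:1509.02533 (2015).

\bibitem{mahalanabis} S. Mahalanabis and D. \v{S}tefankovi\v{c}, \emph{Subset selection for Gaussian Markov random fields}, arXiv:1209.5991 (2012).

\bibitem{mertens} S. Mertens, Phys. Rev. Lett. \textbf{81}, 4281 (1998).

\bibitem{malioutov} D. M. Malioutov, J. K. Johnson and A. S. Willsky, J. Mach. Learn. Res. \textbf{7}, 2031 (2006).

\bibitem{shearer} J. B. Shearer, Linear Algebra Appl. \textbf{114/115}, 17 (1989).

\bibitem{garey} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability} (Freeman, New York, 1979).

\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane, J. Comput. Syst. Sci. \textbf{63}, 512 (2001).

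\bibitem{cormen} T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, \emph{Introduction to Algorithms}, 3rd ed., Section 34.5 (MIT Press, 2009).

\end{thebibliography}
\end{document}
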